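\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\bar{\mathbb{E}}}
\newcommand{\x}{\mathsf{x}}
\newcommand{\hx}{\hat{\mathsf{x}}}
\newcommand{\y}{\mathsf{y}}
\newcommand{\z}{\mathsf{z}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ath}{artanh}

\title{\bf Stochastic Decoding of LDPC Codes with Sharp Guarantees over an Unbounded Number of Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic decoders for low-density parity-check codes replace the real messages of the sum-product algorithm by random bit streams. For the Markov based stochastic decoder, whose streams have $2k$ bits, Noorshams and Iyengar gave moment bounds over a fixed number of iterations. The $k$ they require depends on that number, on the graph, and on the received word. We determine the cost of the randomization up to constant factors, uniformly in the number of iterations, for locally tree-like regular codes on the Gaussian channel. Until a prescribed error level is reached, the mean-square error of the stochastic decoder at signal to noise ratio $s$ lies between those of the sum-product at ratios $s-c/k$ and $s-C/k$, after the same number of iterations. Hence the threshold for reaching that level exceeds the sum-product threshold by $\Theta(1/k)$. Moreover, the mean-square distance between the two marginals after $t$ iterations is $O(t^3/k)$ at every ratio, and $O(1/k)$ on average over the ratio.
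\end{abstract}

\section{Introduction}

Low-density parity-check (LDPC) codes~\cite{Gal} owe their practical success to the sum-product (SP) algorithm, which decodes by exchanging probabilities along the edges of a sparse graph~\cite{RU}. In a parallel circuit, carrying these numbers between nodes is a major expense. Stochastic decoders reduce it by sending each probability as a stream of random bits on one wire. The idea goes back to Gaudet and Rapley~\cite{GR}. It was made practical through edge memories~\cite{TGM} and relaxation~\cite{LP}, and has recently been applied to quantum codes~\cite{CRG}.

Much less has been proved about these decoders than has been observed. Noorshams and Iyengar~\cite{NI} introduced Markov based stochastic decoding (MbSD), which uses $2k$ bits per message. Their main theorem states that if SP converges, then over a finite horizon $T$ the MbSD marginals have small bias and variance $O(1/k)$. The required $k$ grows with $T$. Both it and the variance bound involve the reciprocal of a minimum over all nodes and iterations, which depends on the received word. The theorem therefore gives no rate near the decoding threshold, where the number of iterations is unbounded, and it gives no lower bound.

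Related perturbations of SP have been studied. Noorshams and Wainwright~\cite{NW} analyze a stochastic belief propagation on trees and under a contraction hypothesis. Varshney~\cite{Var} extends density evolution to faulty decoders. Kudekar et al.~\cite{KRI} show that saturated SP approaches the SP threshold, using an error bound that grows exponentially with the number of iterations. For broadcasting on trees, Jain et al.~\cite{JKLM} place the threshold loss of the best finite-alphabet algorithm between two powers of the alphabet size.

How much signal power does a stream of given length cost, and does the cost accumulate over the iterations? We answer both questions for the unmodified MbSD algorithm on locally tree-like regular codes over the Gaussian channel. The cost is $\Theta(1/k)$, and it does not accumulate. No convergence or contraction assumption is needed. The main obstacle is that MbSD messages are not posterior probabilities, so the usual monotonicity of density evolution does not apply to them. In other inference problems, such a mismatch can be amplified exponentially~\cite{CKZ}. We rule this out through a unimodality property of the Gaussian channel that survives both node operations.

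Section~\ref{SecBack} recalls SP and density evolution. Section~\ref{SecRes} describes the algorithm and states the results. Section~\ref{SecProof} proves them, using lemmas that are established in the appendices.

\section{Background and Problem Setup}\label{SecBack}

We first fix the model and recall the standard facts that we use.

\subsection{The Sum-Product Algorithm}

Consider a factor graph with variable nodes $i,j,\dots$, check nodes $a,b,\dots$, and neighborhoods $\N(\cdot)$. Unless stated otherwise, it is $(d_v,d_c)$-regular with $3\le d_v<d_c$. We put $d=d_v-1$ and $r=d_c-1$. A codeword $X$ is sent, and the receiver sees $y_i=(-1)^{X_i}$ plus independent Gaussian noise of variance $1/s$. We call $s$ the signal to noise ratio (SNR), and write $\alpha_i=\mathbb{P}(X_i=1\mid y_i)$.

A probability $p$ of the bit one is represented by $m=1-2p\in[-1,1]$, or by $h=\ath m$. Starting from $m^0_{i\to a}=m_i:=1-2\alpha_i$, SP computes
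\[
m^t_{a\to i}=\prod_{j\in\N(a)\setminus i}m^t_{j\to a},\qquad
\ath m^{t+1}_{i\to a}=\ath m_i+\sum_{b\in\N(i)\setminus a}\ath m^t_{b\to i}.
\]
We interpret a sum containing both $+\infty$ and $-\infty$ as zero. Summing over all of $\N(i)$ gives the marginal $\mu_i^{t+1}$ in the same representation.

\subsection{Density Evolution}

Suppose the graph is a tree and $X=0$. Write $\x(\phi)=\int\phi\,d\x$. The channel message has the law $\g_s$ of $\tanh h$ with $h\sim N(s,s)$. Let $F_\g(\x)$ be the law of a variable to check message when the channel message has law $\g$ and the $rd$ messages entering the other checks are independent with law $\x$. We call these $rd$ messages the \emph{inputs}. Let $F^+_\g$ be the corresponding map for the marginal, which has $r(d+1)$ inputs. We abbreviate $F_{\g_s}$ to $F$. The SP messages have laws $\x_0=\g_s$ and $\x_{t+1}=F(\x_t)$.

A law is \emph{symmetric} if it equals $(1+m)$ times an even measure. For symmetric laws, $\x\preceq\x'$ means that $\x(\Phi)\le\x'(\Phi)$ for all even convex $\Phi$. Equivalently, $\x$ is degraded with respect to $\x'$. Both node operations preserve symmetry and this order. The family $\g_s$ increases with $s$, and the iterates $F_\g^t(\g)$ of a symmetric $\g$ increase with $t$~\cite[Chapter 4]{RU}.

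\section{Algorithm and Main Results}\label{SecRes}

This section recalls the decoder of~\cite{NI} and states our guarantees for it.

\subsection{The Stochastic Algorithm}

In every iteration, node $i$ draws a fresh channel stream of $2k$ independent Bernoulli$(\alpha_i)$ bits. At $t=0$ it sends this stream to its checks. Each iteration then consists of three steps.
\begin{enumerate}[(a)]
\item Check $a$ sends to $i$ the bitwise modulo-two sum of the streams from $\N(a)\setminus i$.
\item For the edge $i\to a$, node $i$ starts from a fair bit $W(0)$. If the $\ell$-th bits of its new channel stream and of the streams from $\N(i)\setminus a$ all agree, then $W(\ell)$ is their common value. Otherwise $W(\ell)=W(\ell-1)$. With $\hat p=k^{-1}\sum_{\ell=k+1}^{2k}W(\ell)$, the node sends $2k$ independent Bernoulli$(\hat p)$ bits.
\item The marginal $\hat\eta_i^{t+1}$ is computed like $\hat p$, using all streams from $\N(i)$.
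\end{enumerate}
On a tree with $X=0$, let $\hx_t$ be the law of $\hat m=1-2\hat p$ at time $t$. Then $\hx_0=\x_0$ and $\hx_{t+1}=\hat F(\hx_t)$, where $\hat F$ is defined by steps (a) and (b). Step (c) defines $\hat F^+$ likewise.

\subsection{Main Theoretical Results}

Let $i$ be a node whose neighborhood of radius $2t$ is a tree. Averaging over the channel and the decoder, define
\[
D_t(s)=\E(\mu_i^t-X_i)^2,\qquad \hat D_t(s)=\E(\hat\eta_i^t-X_i)^2,\qquad E_t(s)=\E(\hat\eta_i^t-\mu_i^t)^2 .
\]
Both decoders commute with adding a codeword. These quantities therefore depend on neither the codeword, the node, nor the block length. They are exact for codes of girth greater than $4t$, and they are the large block length limits for random regular codes. The bit error probability of MbSD is at most $4\hat D_t$. For a target error $\delta$, define the stopping times, possibly infinite,
\[
T(s)=\inf\{t\ge1: D_t(s)<\delta\},\qquad \hat T(s)=\inf\{t\ge1:\hat D_t(s)<\delta\}.
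\]

\begin{theorem}[SNR penalty]\label{ThmMain}
Fix $3\le d_v<d_c$, $0<\delta<1/4$, and $0<s_1<s_2$. There are positive constants $c,C,k_0$, depending only on these parameters, such that for all $k\ge k_0$ and $s\in[s_1,s_2]$:
\begin{enumerate}[(a)]
\item $\hat D_t(s)\le D_t(s-C/k)$ for all $1\le t<\hat T(s)$.
\item $\hat D_t(s)\ge D_t(s-c/k)$ for all $1\le t<\hat T(s)$.
\item $T(s-c/k)\le\hat T(s)\le T(s-C/k)$.
\end{enumerate}
\end{theorem}

\paragraph{Remarks:} The same $k_0$ serves for all block lengths and all horizons, including infinite ones. The interval may contain the decoding threshold. Part (b) shows that the order $1/k$ cannot be improved. The constants are not explicit, since one step uses compactness, and we make no claim about iterations after the target is met.

\medskip
We next draw consequences for the marginals and for the threshold $s^*=\inf\{s:T(s)<\infty\}$. For small $\delta$ this is the usual SP threshold, because the error-free fixed point is stable when $d_v\ge3$~\cite{RU}.

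\begin{theorem}[Marginals and threshold]\label{ThmCons}
In the setting of Theorem~\ref{ThmMain}, with $C$ enlarged if necessary:
\begin{enumerate}[(a)]
\item $E_t(s)\le Ct^3/k$ for all $1\le t<T(s)$.
\item $\int_{s_1}^{s_2}E_t(s)\,\mathbb{I}(t<\hat T(s))\,ds\le C/k$ for all $t\ge1$.
\item $\hat T(s)$ is infinite if $s<s^*+c/k$, and finite if $s>s^*+C/k$.
\end{enumerate}
\end{theorem}

\paragraph{Remarks:} The quantity $E_t$ is the squared bias plus the variance studied in~\cite{NI}, averaged over the received word. By part (c), streams of length $\Theta(1/\gamma)$ are necessary and sufficient for reaching the target at SNR $s^*+\gamma$, as $\gamma\to0$.

The setting of~\cite{NI} is broader than ours, since it allows arbitrary graphs and a fixed received word. The proof there treats the resampled bits as independent, whereas they are independent only given $\hat p$, and we do not rely on it. For completeness, we record what our estimates give in that setting.

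\begin{proposition}[General factor graphs]\label{PropGen}
Consider a factor graph without cycles of length four, with check degrees at least two. Fix a received word, and average over the decoder only. Then
\[
|\E\hat\eta_i^t-\mu_i^t|+\E(\hat\eta_i^t-\mu_i^t)^2=O(1/k).
\]
The constant depends only on $t$, the maximum degree, and the least value of $\alpha_j(1-\alpha_j)$ within distance $2t$ of $i$.
\end{proposition}

\section{Proof of the Main Results}\label{SecProof}

The plan is to show that $\hx_t$ stays within $O(1/k)$ of the SP trajectory, although it may travel along it at a different speed. Linearized density evolution contracts all directions but one, and we absorb that direction into a shift of time. We then show that an error of $O(1/k)$ per iteration is outweighed by a change of $O(1/k)$ in SNR. The shadowing and distortion arguments are modeled on those of hyperbolic dynamics~\cite{Bow}. The use of normalized positive operators follows the stability theory of particle approximations~\cite{DG}.

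\subsection{Preliminaries}

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants depending only on $d_v,d_c,\delta,s_1,s_2$. All SNRs lie in $[s_1/2,s_2]$, and $k$ is large.

\paragraph{Test functions.} For a continuous even function $P$ on $[-1,1]$, put
\[
IP(m)=\int_0^mP,\qquad \Phi_P=IIP,\qquad \phi_P=\Phi_P+(1-m)IP,\qquad \ip{\xi}{P}=\xi(\phi_P),
\]
where $\xi$ is a signed measure of total mass zero. This is Savage's representation of scoring rules~\cite{Sav}. Note that $\phi_P'=(1-m)P$ and $\phi_2=1-(1-m)^2$.

A symmetric law annihilates $(1-m)o$ for every odd function $o$. Hence $\ip{\xi}{P}=\xi(\Phi_P)$ when $\xi$ is a difference of symmetric laws. In particular, $\x\preceq\x'$ implies
\begin{equation}\label{EqOrder}
(\inf P)\,(\x'-\x)(m^2)\le2\ip{\x'-\x}{P}\le(\sup P)\,(\x'-\x)(m^2).
\end{equation}
Every $\phi\in C^2[-1,1]$ can be written as
\begin{equation}\label{EqSplit}
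\phi=\phi(0)+\phi_P+(1-m)o,\qquad |P|\lesssim\|\phi\|_{C^2},\quad |o(m)|\lesssim|m|\,\|\phi\|_{C^2},
\end{equation}
with $P$ even and $o$ odd. Indeed, let $P$ be the second derivative of $\frac{1+m}2\phi(m)+\frac{1-m}2\phi(-m)$, and let $o(m)=\frac12(\phi(m)-\phi(-m))-IP(m)$. Consequently,
\begin{equation}\label{EqSmoothOrder}
|(\x'-\x)(\phi)|\lesssim\|\phi\|_{C^2}\,(\x'-\x)(m^2)\qquad\text{when }\x\preceq\x'.
\end{equation}
We define $\|\xi\|$ as the supremum of $\xi(\phi)$ over all $\phi$ such that $|\phi|\le1$ on $[-1,1]$ and the first two derivatives of $h\mapsto\phi(\tanh h)$ are bounded by one. Continuity at $\pm1$ is not required. Clearly $|\xi(\phi)|\lesssim\|\xi\|\,\|\phi\|_{C^2}$.

\paragraph{Tame laws.} Set $\delta'=\delta/r$ and $c_0=\g_{s_1/2}(m^2)$. Let $\mathcal W$ consist of the symmetric laws $\g\preceq\g_{s_2}$ with $\g(m^2)\ge c_0$. Let $\mathcal Z$ consist of the iterates $\z=F_\g^t(\g)$, with $\g\in\mathcal W$ and $t\ge0$, for which $\z(m^2)\le1-\delta'$. Appendix~\ref{AppTail} proves the following.

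\begin{lemma}\label{LemTail}
For every $p>0$, we have $\sup_{\z\in\mathcal Z}\z(e^{p|h|})<\infty$.
\end{lemma}

Call a symmetric law $\x$ \emph{tame} if $\x(m^2)\ge c_0$ and $\x\preceq F^2_\g(\z)$ for some $\g\in\mathcal W$ and $\z\in\mathcal W\cup\mathcal Z$. The function $e^{p|h|}$ is even and convex in $m$, and a check node does not increase $|h|$. So each moment of $1/(1-m^2)$ is bounded uniformly over tame laws.

\paragraph{Linearization.} Single out one input $m$ of $F$ or $F^+$, and give the others independent tame laws. The output is
\[
G(m)=\frac{um+w}{1+umw},
\]
where $u$ is the product of the other inputs of the same check, and $w$ combines the channel with the other checks. The variables $u,w$ are independent and symmetric. All moments of $1/(1-u^2)$ and $1/(1-w^2)$ are bounded, and $\E u^2\gtrsim1$. Since $\ath w$ has an independent Gaussian summand, the density of $w$ is $\gtrsim1$ on each fixed compact subinterval of $(-1,1)$.

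An operator $A\phi(m)=\sum\E\phi(G(m))$, with one such term for each input, is called \emph{admissible}. We write $\xi A$ for the measure $\phi\mapsto\xi(A\phi)$, and $A_\x$ for the operator in which all other inputs have law $\x$. For tame $\x,\x'$, replacing the inputs one at a time gives an admissible $A_{\x,\x'}$ with
\begin{equation}\label{EqSecant}
F(\x')-F(\x)=(\x'-\x)A_{\x,\x'},
\end{equation}
and likewise for $F^+$. Let $\Eb$ denote expectation after $u$ and $w$ are given independent uniform signs. To each admissible $A$ we attach an operator $U$ on odd functions and a positive operator $V$ on even functions:
\[
Uo=\sum\Eb\big[(1+umw)\,G'\,o(G)\big],\qquad VP=\sum\Eb\big[(1+umw)\,G'^2P(G)\big].
\]
Operator norms refer to the supremum norm. The next lemma is proved in Appendix~\ref{AppOp}.

\begin{lemma}\label{LemOp}
Admissible operators have the following properties.
\begin{enumerate}[(a)]
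\item If one or two inputs are free in $[-1,1]$ and the rest are tame, the expectation of $\phi$ at the output has derivatives of order at most three bounded by $O(\|\phi\|_\infty)$. In particular, $|\xi(A\phi)|\lesssim\|\xi\|\,\|\phi\|_\infty$.
\item $A\phi_P=\phi_{VP}+\mathrm{const}$, $\;A((1-m)o)=(1-m)Uo$, and $\;IVP-UIP=\sum\Eb[uw\,\Phi_P(G)]$.
\item $V1\asymp1$, and every $f=V_1\cdots V_L1$ satisfies $\sup f\lesssim\inf f$, uniformly in $L$.
\item Any two sequences satisfy $\|V_1'\cdots V_L'\|\le\exp\big(O(\sum_i\|V_i'-V_i\|)\big)\,\|V_1\cdots V_L\|$.
\end{enumerate}
\end{lemma}

We also need the effect of a variable node on a gap in the order. Combining a symmetric law $\g$ with an independent symmetric $w$ gives second moment $\g(\Psi)$, where $\Psi(m)=\Eb[(m+w)^2/(1+mw)]$. If the moments of $1/(1-w^2)$ are bounded, then
\begin{equation}\label{EqGain}
\Psi''(m)=2\,\Eb\big[(1-w^2)^2(1+mw)^{-3}\big]\asymp1 .
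\end{equation}
By~\eqref{EqOrder}, the combination changes $(\g'-\g)(m^2)$ by at most a constant factor when $\g\preceq\g'$.

\paragraph{Comparing trajectories.} The \emph{defects} of a sequence of laws $\z_0,\dots,\z_t$ are $e_0=\z_0-\g_s$ and $e_j=\z_j-F(\z_{j-1})$. We allow $F^+$ in place of $F$ at the last step. If two sequences are tame before time $t$, then~\eqref{EqSecant} and Lemma~\ref{LemOp}(b),(c) give
\begin{equation}\label{EqCompare}
(\z_t-\z'_t)(\phi_2)=\sum_{j=0}^t\ip{e_j-e'_j}{P_j},\qquad P_t=2,\quad 0<\sup P_j\lesssim\inf P_j .
\end{equation}
Here $P_j=V_j\cdots V_{t-1}2$, with $V_j$ attached to $A_{\z'_j,\z_j}$. If the sequence $\z_j$ is density evolution for a channel $\g\preceq\g_s$, then~\eqref{EqOrder} and~\eqref{EqGain} give
\begin{equation}\label{EqDefect}
-\ip{e_j}{P_j}\asymp(\g_s-\g)(m^2)\,\sup P_j .
\end{equation}
For $\g=\g_{s-\gamma}$, the first factor on the right is $\asymp\gamma$, because $\frac{d}{ds}\g_s(m^2)=\g_s((1-m^2)^2)$.

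Finally, a marginal is at least as informative as one check message. So for symmetric $\x$,
\begin{equation}\label{EqMarg}
F^+(\x)\big((1-m)^2\big)=1-F^+(\x)(m^2)\le1-\x(m^2)^r\le r\,(1-\x(m^2)).
\end{equation}

\subsection{Proof of Part $(a)$ of Theorem~\ref{ThmMain}}

We use four more lemmas, proved in Appendices~\ref{AppStep}--\ref{AppCurve}. The first bounds the error of a single iteration.

\begin{lemma}\label{LemStep}
Let $\x$ be tame, let $\hx$ be any law on $[-1,1]$, and put $\xi=\hx-\x$. Then
\[
\|F(\hx)-F(\x)-\xi A_\x\|\lesssim\|\xi\|^2,\qquad \|\hat F(\hx)-F(\hx)\|\lesssim\|\xi\|^2+1/k .
\]
The same holds for $F^+$ and $\hat F^+$.
\end{lemma}

Call a symmetric law \emph{unimodal} if $h$ has density $e^h\kappa(h)$, with $\kappa$ even and nonincreasing on $(0,\infty)$. The Gaussian law $\g_s$ is unimodal.

\begin{lemma}\label{LemUni}
Mixtures and both node operations preserve unimodality.
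\end{lemma}

Unimodality forces the linearized dynamics to have a single dominant direction, even for perturbations that are not symmetric.

\begin{lemma}\label{LemGap}
There is a constant $\rho<1$ with the following property. Let $A_1,\dots,A_L$, with $L\ge3$, be admissible operators built from unimodal laws. Put $f=V_1\cdots V_L1$ and $J=\sup f$. Then for every $\xi$ of total mass zero,
\[
\|\xi A_1\cdots A_L\|\lesssim|\ip{\xi}{f}|+\rho^LJ\|\xi\|,\qquad|\ip{\xi}{f}|\lesssim J\|\xi\| .
\]
\end{lemma}

Extend the SP trajectory to real times by
\[
\x_{t+\lambda}=F^t\big((1-\lambda)\x_0+\lambda\x_1\big)\quad(0\le\lambda\le1),\qquad M(\tau)=\x_\tau(m^2).
\]
This curve is continuous, increasing in $\preceq$, and unimodal, and $F(\x_\tau)=\x_{\tau+1}$. If $M(\tau)\le1-\delta'$, then $\x_{\tau+1}$ is tame. Every point preceding a tame point is tame.

\begin{lemma}\label{LemCurve}
The curve satisfies $M(1)-M(0)\gtrsim1$, and:
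\begin{enumerate}[(a)]
\item If $\sigma\le\tau$ and $\x_\tau$ is tame, then $\|\x_\tau-\x_\sigma\|\lesssim M(\tau)-M(\sigma)\asymp M(\tau+1)-M(\sigma+1)$.
\item If $\x_{\tau+L}$ is tame and $V_i$ is attached to $A_{\x_{\tau+i-1}}$, then $\|V_1\cdots V_L\|\lesssim L^2$.
\end{enumerate}
\end{lemma}

Put $\hat M(t)=\hx_t(\phi_2)$. With a uniform codeword on the tree, the SP message is the conditional mean of $(-1)^{X_i}$ and minimizes the mean-square error. Therefore $\hat M(t)\le M(t)$. Let $t_*\le\infty$ be the first time at which $\hat M(t)>1-2\delta'$.

\begin{lemma}\label{LemShadow}
For each finite $t\le t_*$, there is a tame point $\z_t$ of the curve with $\|\hx_t-\z_t\|\lesssim1/k$.
\end{lemma}

\begin{proof}
Fix $L\ge3$, to be chosen below, and let $O_L$ allow dependence on $L$. Suppose that $t<t_*$ and that $\xi=\hx_t-\x_\tau$ has norm $\epsilon$, where $\epsilon+1/k$ is small in terms of $L$. Write $A_i=A_{\x_{\tau+i-1}}$. For $1\le i\le\min(L,t_*-t)$, the law $\x_{\tau+i}$ is tame and
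\begin{equation}\label{EqLin}
\hx_{t+i}-\x_{\tau+i}=\xi A_1\cdots A_i+O_L(\epsilon^2+1/k)
\end{equation}
in norm. This follows by induction from Lemmas~\ref{LemStep} and~\ref{LemOp}(a). Tameness persists because $t+i<t_*$ implies $M(\tau+i)\le1-2\delta'+O_L(\epsilon+1/k)\le1-\delta'$.

Now suppose that $\tau\ge1$ and $t+L<t_*$. By Lemma~\ref{LemCurve}, the difference $M(\tau+L)-M(L)\ge M(L+1)-M(L)$ is bounded below by a positive constant depending on $L$. Thus~\eqref{EqLin} gives $M(L)\le\hat M(t+L)\le M(t+L)$. We can therefore choose $\tau'\ge L$ with
\[
M(\tau')=\hat M(t+L).
\]
The point $\x_{\tau'}$ is tame. Put $\xi'=\hx_{t+L}-\x_{\tau'}$ and $\zeta=\x_{\tau'-L}-\x_\tau$. Since $|M(\tau')-M(\tau+L)|=O_L(\epsilon+1/k)$, Lemma~\ref{LemCurve}(a) gives $\|\zeta\|=O_L(\epsilon+1/k)$. Linearizing $F^L$ at $\x_\tau$ and subtracting from~\eqref{EqLin}, we get
\begin{equation}\label{EqShift}
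\xi'=(\xi-\zeta)A_1\cdots A_L+O_L(\epsilon^2+1/k).
\end{equation}

Let $f$ and $J$ be as in Lemma~\ref{LemGap}. The choice of $\tau'$ means that $\ip{\xi'}{1}=0$. Hence $\ip{\xi-\zeta}{f}=O_L(\epsilon^2+1/k)$. By Lemma~\ref{LemCurve}(a), inequality~\eqref{EqOrder}, and Lemmas~\ref{LemOp}(c) and~\ref{LemGap},
\[
J\|\zeta\|\lesssim|\ip{\zeta}{f}|\lesssim J\epsilon+O_L(\epsilon^2+1/k).
\]
Apply Lemma~\ref{LemGap} to~\eqref{EqShift} and use $J\lesssim L^2$. The result is
\[
\|\xi'\|\le K\rho^LL^2\epsilon+K_L(\epsilon^2+1/k),
\]
where $K$ does not depend on $L$. Choose $L$ so that $K\rho^LL^2\le1/2$. Then choose a constant $B\ge4K_L$ with $\|\hx_1-\x_1\|\le B/k$, as Lemma~\ref{LemStep} allows. For large $k$, the bound $\epsilon\le B/k$ implies $\|\xi'\|\le B/k$. Starting from $t=\tau=1$, this proves the claim at the times $1,1+L,1+2L,\dots$ before $t_*$. Equation~\eqref{EqLin} covers the remaining positive times, and $\z_0=\x_0$.
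\end{proof}

We can now prove part (a). If $t_*$ is finite, Lemmas~\ref{LemShadow} and~\ref{LemStep} and inequality~\eqref{EqMarg} give $\hat D_{t_*+1}\le r\delta'/2+O(1/k)<\delta$. Hence $t<\hat T(s)$ implies $t-1<t_*$.

Fix such a $t$. Take $\z_0,\dots,\z_{t-1}$ from Lemma~\ref{LemShadow}, and end the sequence with $\z_t=\hat F^+(\hx_{t-1})$. By Lemma~\ref{LemStep}, all defects have norm $O(1/k)$. For $j<t$ the defect is a difference of symmetric laws, so it may be tested against $\Phi_{P_j}$. At $j=t$ the test function is $\phi_2$. In both cases,
\[
|\ip{e_j}{P_j}|\lesssim\frac{\sup P_j}{k}.
\]
Let $\z'_j$ be density evolution at SNR $s-C/k$, ending with the marginal. By~\eqref{EqDefect}, every term of~\eqref{EqCompare} is nonnegative once $C$ is a sufficiently large constant.

The required tameness of $\z'_j$ follows by induction on $j<t$. Indeed, the same comparison stopped at time $j$ gives $\z'_j(m^2)\le\z_j(m^2)\le1-\delta'$, so $\z_j'\in\mathcal Z$. At time $t$ we obtain $\z_t(\phi_2)\ge\z'_t(\phi_2)$, which is $\hat D_t(s)\le D_t(s-C/k)$.

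\subsection{Proof of Parts $(b)$ and $(c)$ of Theorem~\ref{ThmMain}}

In the computation tree of $\hat\eta_i^t$, each received value enters only through one stream of $2k$ bits. Let $\g\preceq\g_s$ describe the symmetric channel from a code bit to this stream. By the optimality of SP on trees, $\hat D_t(s)$ is at least the mean-square error of SP on the channel $\g$.

The loss $(\g_s-\g)(m^2)$ equals the least mean-square error in estimating $m_i$ from its stream, for a uniform code bit. It is at most $1/(2k)$, so $\g\in\mathcal W$. For a lower bound, note that the density of $m_i$ dominates a constant multiple of the density $2\cos^2(\pi m)$ on $[-\frac12,\frac12]$. This prior has Fisher information $4\pi^2$, and the stream has Fisher information at most $8k/3$ on this interval. The van Trees inequality~\cite{GL} bounds the Bayes risk below by the reciprocal of their sum. Thus $(\g_s-\g)(m^2)\gtrsim1/k$.

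Let $\z_j$ and $\z'_j$ be density evolution for $\g$ and $\g_{s-c/k}$, ending with the marginals at a time $t<T(s-c/k)$. By~\eqref{EqMarg}, $\z'_j(m^2)\le1-\delta'$ for $j<t$. By~\eqref{EqDefect}, every term of~\eqref{EqCompare} is nonpositive once $c$ is a sufficiently small constant. As before, induction gives $\z_j(m^2)\le\z'_j(m^2)$, and with it the tameness of $\z_j$ for $j<t$. Hence
\[
\hat D_t(s)\ge D_t(s-c/k)\ge\delta\qquad\text{for }t<T(s-c/k).
\]
This proves the left inequality in (c). For $T(s-c/k)\le t<\hat T(s)$ we have $\hat D_t(s)\ge\delta>D_t(s-c/k)$, which completes (b). If $T(s-C/k)<\hat T(s)$, then part (a) at time $T(s-C/k)$ contradicts the definition of $\hat T$. This completes (c).

\subsection{Proof of Theorem~\ref{ThmCons}}

Since $\mu_i^t$ is a conditional mean, $E_t=\hat D_t-D_t$. So for $t<\hat T(s)$,
\begin{equation}\label{EqExcess}
E_t(s)\le D_t(s-C/k)-D_t(s).
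\end{equation}
The right side is nonnegative, and its integral over $[s_1,s_2]$ is at most $C/(4k)$. This proves (b). Part (c) follows from Theorem~\ref{ThmMain}(c).

For (a), note that $t<T(s)$ implies $t<\hat T(s)$, and that $\x_{t-1}$ is tame at every SNR in $[s-C/k,s]$. Differentiating density evolution gives
\[
-4\,\partial_sD_t=\sum_{j=0}^t\ip{\nu_j}{V_j\cdots V_{t-1}2}.
\]
Here $V_j$ is attached to $A_{\x_j}$, with $F^+$ at the last step. The measure $\nu_j$ is the derivative of the $j$-th law with respect to the SNR of its own channel message alone. Its total variation is at most that of $\partial_sN(s,s)$, which is bounded. By Lemma~\ref{LemCurve}(b), the $j$-th term is $O((t-j+1)^2)$. Thus $|\partial_sD_t|\lesssim t^3$, and~\eqref{EqExcess} gives (a).

\section{Conclusion}

For locally tree-like regular codes on the Gaussian channel, decoding with streams of $2k$ bits costs $\Theta(1/k)$ in SNR, however many iterations are needed to reach the target error. The upper bound uses the decoder only through its symmetry and the one-step estimate of Lemma~\ref{LemStep}. We leave open the extension to irregular ensembles, and to channels that are not unimodal, such as the binary symmetric channel.

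\appendix

\section{Proof of Lemma~\ref{LemTail}}\label{AppTail}

For small $\epsilon$, the function $e^{\epsilon h^2}$ is even and convex in $m$ and integrable under $\g_{s_2}$. So the laws in $\mathcal W$ have uniformly sub-Gaussian tails in $h$. Put $Q(R)=\sup_{\z\in\mathcal Z}\z(|h|>R)$. We first show that $Q(R)\to0$.

Suppose not. Then some sequence $F_{\g^{(n)}}^{t_n}(\g^{(n)})$ in $\mathcal Z$ converges weakly to a law with an atom at $m=1$, and necessarily $t_n\to\infty$. Pass to a subsequence along which $\g^{(n)}\to\g\in\mathcal W$ and, for every $j$, the iterate at time $t_n-j$ converges to some $\y_j$. Symmetric laws have no atom at $-1$, and the node operations are continuous on $(-1,1]$. Therefore $\y_j=F_\g(\y_{j+1})$ and $\y_{j+1}\preceq\y_j$.

The atoms $q_j=\y_j(\{1\})$ satisfy $q_{j+1}\le q_j=1-(1-q_{j+1}^r)^d\le dq_{j+1}^2$. They are positive, so they are at least $1/d$. The monotone limit $\y=\lim_j\y_j$ is thus a fixed point of $F_\g$ with an atom $q\ge1/d$. Also $q<1$, since $\y(m^2)\le1-\delta'$. With $p=q^r$ we have $1-q=(1-p)^d$. The strict inequalities $1-p<r(1-q)$ and $q<dp$ give
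\begin{equation}\label{EqUnstable}
rd\,q^{r-1}(1-p)^{d-1}=\frac{r(1-q)}{1-p}\cdot\frac{dp}{q}>1 .
\end{equation}

For $0<\theta<1$, let $a$ and $b$ be the integrals of $1-e^{-\theta h}$ over $\{h<\infty\}$, under $\y$ and under its check output respectively. Such an integral is nonnegative for any symmetric measure, because $\cosh((1-\theta)h)\le\cosh h$, and it is positive for $\g$. Keeping only the configurations with exactly one finite input gives $b\ge rq^{r-1}a$. The fixed point equation gives
\[
1-q-a=\g(e^{-\theta h})(1-p-b)^d<(1-p-b)^d .
\]
Hence $a>d(1-p-b)^{d-1}b\ge0$, and so $1>rd\,q^{r-1}(1-p-b)^{d-1}$. As $\theta\to0$ we have $b\to0$ by dominated convergence, which contradicts~\eqref{EqUnstable}.

To finish, put $\beta=d+\frac12$. The predecessor of an iterate in $\mathcal Z$ is in $\mathcal Z$, and the value of $|h|$ at a check output is at most its minimum over the inputs. Thus, for some constants $K,\epsilon'>0$,
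\[
Q(\beta R)\le Ke^{-\epsilon'R^2}+d\,Q(R)^r .
\]
Both $r$ and $\beta^2$ are at least $d+1$. For large $R_0$, induction therefore gives $2d\,Q(\beta^nR_0)\le\exp(-(d+1)^n)$. As $d+1>\beta$, the function $Q$ decays faster than every exponential.

\section{Proof of Lemma~\ref{LemOp}}\label{AppOp}

(a) Averaging over the Gaussian channel message turns $\phi$ into a function of the sum of the values $h$ at the check outputs, with each derivative $O(\|\phi\|_\infty)$. Since $r\ge3$, every check has a tame input $m'$. The derivatives of its output $h$ in the free inputs are bounded by constant multiples of powers of $1/(1-m'^2)$, and these have bounded expectations.

(b) By symmetry, $\E$ is $\Eb$ weighted by $(1+u)(1+w)$. Let $Y$ be a quantity that changes sign under $(u,w)\mapsto(-u,-w)$. The odd part of $(1+u)(1-um)$ in $u$ is $u(1-m)$, so
\[
\E[(1-G)Y]=\Eb\Big[(1+u)(1-um)\frac{1-w^2}{1+umw}\,Y\Big]=(1-m)\,\Eb[(1+umw)G'Y].
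\]
The choice $Y=G'P(G)$ gives $(A\phi_P)'=(1-m)VP$, which is the first identity. The choice $Y=o(G)$ gives the second. For the third, the function $\sum\Eb[(1+umw)\Phi_P(G)]$ is even, its first derivative is $UIP+\sum\Eb[uw\Phi_P(G)]$, and its second derivative is $VP$.

(c) The function $f$ is a sum of terms $\Eb[u^2Z(um)H'(um)^2]$. Here $u$ belongs to the first operator, $H(um)$ is the composition of the $L$ maps $G$, and $Z(um)$ is the product of their denominators. The pair $(H,Z)$ is independent of $u$. The function $Z$ is the denominator of the M\"obius map $H$, and it is positive on $[-1,1]$. Thus $Z(y)=Z(0)(1+qy)$ and $H'(y)=H'(0)(1+qy)^{-2}$ with $|q|<1$. Since
\[
u^2/8\le u^2(1+qum)^{-3}\le(1-|u|)^{-3},
\]
each term is $\asymp\Eb[Z(0)H'(0)^2]$, uniformly in $m$ and $L$. For $L=1$ this expectation is $\Eb(1-w^2)^2\asymp1$.

(d) Positivity and part (c) give $\|V_i\cdots V_{j-1}\|\,\|V_{j+1}\cdots V_L\|\lesssim\|V_i\cdots V_L\|$. Put $R_i=\|V'_i\cdots V'_L\|/\|V_i\cdots V_L\|$ and $R_{L+1}=1$. Telescoping the difference of the two products gives $R_i\le1+K\sum_{j\ge i}\|V_j'-V_j\|R_{j+1}$ for a constant $K$. Hence $R_1\le\prod_j(1+K\|V_j'-V_j\|)$.

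\section{Proofs of Lemma~\ref{LemStep} and Proposition~\ref{PropGen}}\label{AppStep}

Let $N$ be the number of inputs. Call a function $\Psi$ on $[-1,1]^N$ \emph{regular} if it is $O(1)$ and, after any set of coordinates is frozen at $\pm1$, its mixed derivatives of order at most two in each remaining coordinate $h_i$ are $O(1)$. Expand $(\x+\xi)^{\otimes N}$ and integrate one coordinate at a time. A term with $j$ factors $\xi$ contributes $O(\|\xi\|^j)$. Since $\|\xi\|\le2$, the terms with $j\ge2$ contribute $O(\|\xi\|^2)$ to $\hx^{\otimes N}(\Psi)$.

The function $\ath\prod_i\tanh h_i$ is half a difference of two logarithms of sums of exponentials $e^{\pm h_1\pm h_2\cdots}$. So each of its derivatives of positive order is bounded. If all inputs of some check are $\pm1$, the output does not depend on the unfrozen coordinates. Therefore, for $|\phi|\le1$, the average of $\phi(\text{output})$ over the Gaussian channel is regular. This proves the first bound.

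For the second, condition on the values $\hat m$ of the inputs and on the channel value $a_0$. Let $a_1,a_2,\dots$ be the products of the inputs at the checks. The streams entering the variable node are now independent, with i.i.d.\ bits. As in~\cite[Lemma 1]{NI}, $W$ is a Markov chain. It is set to one with probability $p_1=\prod_{j\ge0}\frac{1-a_j}2$, and to zero with probability $p_0=\prod_{j\ge0}\frac{1+a_j}2$. Put $z=p_0+p_1$ and $\omega=4p_0p_1$, and suppose that $\omega>0$.

The SP output for these values is $m_*=(p_0-p_1)/z$. Each step of the chain multiplies the conditional mean of $1-2W(\ell)-m_*$ by $1-z$. Summing geometric series, the output $\hat m$ satisfies
\begin{equation}\label{EqChain}
|\E\hat m-m_*|\le\frac1{kz},\qquad\E(\hat m-m_*)^2\le\frac8{kz}.
\end{equation}
Also $z\ge\omega$ and $1-m_*^2=\omega/z^2\ge\omega$. A test function in the definition of $\|\cdot\|$ satisfies $|\phi'(m_*)|\le1/\omega$ and
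\[
|\phi(m)-\phi(m_*)-\phi'(m_*)(m-m_*)|\lesssim(m-m_*)^2/\omega^2\qquad(|m|\le1).
\]
This is Taylor's theorem if $|m-m_*|\le(1-|m_*|)/2$, and it follows from $|\phi|\le1$ otherwise. Hence
\[
|\E\phi(\hat m)-\phi(m_*)|\lesssim\frac1{1+k\omega^3},
\]
and this bound is trivial when $\omega=0$.

Let $\Psi$ be the average of the right side over the channel. It is regular uniformly in $k$, because $(1+k\omega^3)^{-1}$ is a shifted logistic function of $6\sum_j\log\cosh\ath a_j$. If at most one input has law $\hx$ and the rest have law $\x$, then every check has a tame input. In that case $\E\omega^{-3}\lesssim1$, so $\E\Psi\lesssim1/k$. The expansion above now gives $\hx^{\otimes N}(\Psi)\lesssim1/k+\|\xi\|^2$, proving the lemma.

For Proposition~\ref{PropGen}, we show by induction on $t$ that each message involved has bias and mean-square error $O(1/k)$. Condition on the previous values $\hat m$. The streams entering a given update are then independent; at time zero this uses the absence of cycles of length four. Let $v$ be the vector of input errors, and let $\nabla$ be the gradient of the SP rule at the SP inputs. These inputs are bounded away from $\pm1$ in terms of the stated parameters. Conditionally,
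\[
|\E\hat m-m-\nabla\cdot v|+\E(\hat m-m)^2=O(|v|^2+1/k).
\]
For small $|v|$ this follows from~\eqref{EqChain} and Taylor's theorem, and otherwise from boundedness. Taking expectations completes the induction. The same step applies to the marginal.

\section{Proof of Lemma~\ref{LemUni}}\label{AppUni}

The claim for mixtures is clear. Each $\kappa$ is a positive mixture of indicators of centered intervals. A variable node convolves the functions $\kappa$, and the convolution of two such indicators is even and nonincreasing on $(0,\infty)$.

For a check node it suffices to treat two inputs. A symmetric law is unimodal exactly when $|m|$ has a density equal to $(1-m^2)^{-3/2}$ times a nonincreasing function. By bilinearity, we may take these functions to be the indicators of $(0,\alpha)$ and $(0,\beta)$, with $\alpha,\beta<1$. The corresponding function for the product vanishes for $m\ge\alpha\beta$. For $0<m<\alpha\beta$, it equals
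\[
\int_{m/\beta}^\alpha K(m,a)\,da,\qquad K(m,a)=\frac{(1-m^2)^{3/2}\,a^2}{(1-a^2)^{3/2}(a^2-m^2)^{3/2}} .
\]
The measure $K(m,a)\,da$ is invariant under $a\mapsto m/a$. So the integral equals $R(m,\alpha)+R(m,\beta)$, where $R(m,\alpha)=\int_{\sqrt m}^\alpha K(m,a)\,da$ is an oriented integral. It remains to show that $\partial_mR\le0$. We have
\[
\partial_mK=3m(1-m^2)^{1/2}a^2(1-a^2)^{-1/2}(a^2-m^2)^{-5/2}\ge0 .
\]
Hence $\partial_mR\le\int_{\sqrt m}^1\partial_mK\,da-K(m,\sqrt m)/(2\sqrt m)$. The substitution $v^2=m(1-a^2)/(a^2-m^2)$ turns this into
\[
(1-m^2)^{3/2}\,\partial_mR\le3\int_0^1\sqrt{(m+v^2)(1+mv^2)}\,dv-\frac{(1+m)^3}{2m}.
\]
The square root is at most $(1+m)(1+v^2)/2$. So the right side is at most $2(1+m)-(1+m)^3/(2m)\le0$.

\section{Proof of Lemma~\ref{LemGap}}\label{AppGap}

Put $f_i=V_i\cdots V_L1$. By Lemma~\ref{LemOp}(c), all values of $f_i$ and $f_{i+1}$ are comparable. In particular $f_2\asymp J$. Since $\ip{\xi}{f}=\xi(A_1\phi_{f_2})$, the second bound follows from Lemma~\ref{LemOp}(a).

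For the first, let $|\phi|\le1$. Apply~\eqref{EqSplit} to $A_L\phi$, obtaining $|P|\lesssim1$ and $|o(m)|\lesssim|m|$. Then
\begin{equation}\label{EqTwo}
A_2\cdots A_L\phi=\mathrm{const}+\phi_{V_2\cdots V_{L-1}P}+(1-m)\,U_2\cdots U_{L-1}o .
\end{equation}

\emph{The even part.} With probability $\gtrsim1$, $|u|$ lies in a fixed compact subinterval of $(0,1)$. For such $u$, the values of $w$ with $G(m)\in[0,\frac12]$ lie in a fixed compact subinterval of $(-1,1)$. Changing variables from $w$ to $G$ shows that $V_i\psi\gtrsim\int_0^{1/2}\psi$ for even $\psi\ge0$. The Markov operators $Q_i\psi=V_i(f_{i+1}\psi)/f_i$ inherit this lower bound. By Doeblin's argument, each $Q_i$ therefore shrinks oscillations by a fixed factor $\rho<1$. So, for some number $v=O(1)$,
\[
V_2\cdots V_{L-1}P=f_2\,Q_2\cdots Q_{L-1}(P/f_L)=vf_2+O(\rho^LJ).
\]

\emph{The odd part.} We first show that $U_i$ preserves nonnegativity on $[0,1]$. By Lemma~\ref{LemUni}, the law of $w$ is unimodal, with some function $\kappa$. Writing $um=\tanh p$, the addition formula for $\cosh$ gives, for any odd $\psi$,
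\[
\Eb\big[(1+umw)G'\psi(G)\,\big|\,u\big]=u\cosh p\int_0^\infty\frac{\psi(\tanh y)}{\cosh y}\,\big(\kappa(y-p)-\kappa(y+p)\big)\,dy .
\]
For $m\ge0$, the product of $u$ and the last difference is nonnegative, as required.

Next we bound the third identity of Lemma~\ref{LemOp}(b) from below. For $u,w,m\ge0$, put $G_\pm=(w\pm um)/(1\pm umw)$. Then
\[
G_+^2-G_-^2=\frac{4umw(1-w^2)(1-u^2m^2)}{(1-u^2m^2w^2)^2}\ge4umw(1-u^2)(1-w^2).
\]
Also $\Phi_{f_{i+1}}(G_+)-\Phi_{f_{i+1}}(G_-)\ge\frac12(G_+^2-G_-^2)\inf f_{i+1}$. Averaging over the signs of $u$ and $w$, we obtain on $[0,1]$
\[
If_i-U_iIf_{i+1}\ge m\,(\inf f_{i+1})\sum\Eb\big[u^2(1-u^2)w^2(1-w^2)\big]\gtrsim If_i .
\]
After increasing $\rho<1$ if necessary, this reads $U_iIf_{i+1}\le\rho\,If_i$. Since $|o|\lesssim If_L$ on $[0,1]$, positivity gives $|U_2\cdots U_{L-1}o|\lesssim\rho^LJ$.

Thus~\eqref{EqTwo} equals $\mathrm{const}+v\phi_{f_2}+O(\rho^LJ)$ in supremum norm. Applying $A_1$, then $\xi$, and using Lemma~\ref{LemOp}(a) proves the first bound.

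\section{Proof of Lemma~\ref{LemCurve}}\label{AppCurve}

The law $\x_1$ combines $\g_s$ with an independent symmetric message of second moment at least $c_0^r$, whereas $\x_0$ combines it with the message zero. So~\eqref{EqGain} gives $M(1)-M(0)\gtrsim1$.

(a) The comparability follows from~\eqref{EqSecant}, \eqref{EqOrder} and Lemma~\ref{LemOp}(b),(c). For $1\le\sigma\le\tau$, equations~\eqref{EqSecant} and~\eqref{EqSmoothOrder} with Lemma~\ref{LemOp}(a) give
\[
\|\x_\tau-\x_\sigma\|\lesssim M(\tau-1)-M(\sigma-1)\asymp M(\tau)-M(\sigma).
\]
On $[0,1]$ the bound holds because the curve is affine there and $M(1)-M(0)\gtrsim1$. The general case follows by splitting at time one.

(b) Write $\tau=t+\lambda$ with $t$ an integer and $0\le\lambda<1$, and put $\Delta_i=M(\lambda+i+1)-M(\lambda+i)$. Then $\sum_i\Delta_i\le1$. By part (a), $\Delta_{i+1}\asymp\Delta_i$ for $i<t+L$. Splitting $\Delta_0$ at time one and using (a) again gives $\Delta_0\gtrsim1$.

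Consider two operators $V$ built from tame points of the curve with times in $[\sigma,\sigma']$. They differ in norm by $O(M(\sigma')-M(\sigma))$. To see this, use $VP=(A\phi_P)'/(1-m)$ for $m\le0$, change one input law at a time, and apply Lemma~\ref{LemOp}(a) and~\eqref{EqSmoothOrder}.

Let $\tilde V_i$ be attached to $A_{\x_{\lambda+i},\x_{\lambda+i+1}}$. By~\eqref{EqSecant}, \eqref{EqOrder} and Lemma~\ref{LemOp}(b),(c),
\[
\|\tilde V_i\cdots\tilde V_{i+j-1}\|\asymp\Delta_{i+j}/\Delta_i\qquad(i+j\le t+L).
\]
We apply Lemma~\ref{LemOp}(d) twice. First, $\sum_i\Delta_i\le1$ gives $\|V_1\cdots V_L\|\lesssim\Delta_{t+L}/\Delta_t$. Second, for $i\le t$ and $1\le j\le L$,
\begin{equation}\label{EqDist}
\frac{\Delta_{t+j}}{\Delta_t}\lesssim e^{O(jS_i)}\,\frac{\Delta_{i+j}}{\Delta_i},\qquad S_i=\Delta_i+\dots+\Delta_{t+j-1}.
\end{equation}
So there is a constant $K\ge2$ such that $\Delta_{t+j}\ge K\Delta_t$ and $jS_i\le1$ together imply $\Delta_{i+j}\ge2\Delta_i$.

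If $\Delta_{t+L}<K\Delta_t$, we are done. Otherwise let $j\le L$ be least with $\Delta_{t+j}\ge K\Delta_t$, so that $S_t\le jK\Delta_t$. We claim that $S_t\gtrsim1/j$. This is clear if $jS_t>1$. If not, let $i\ge0$ be least with $jS_i\le1$. Then $\Delta_{i'}\le\Delta_{i'+j}/2$ for $i\le i'<t$. Summing gives $S_i-S_t\le S_i/2$, that is, $S_i\le2S_t$. If $i=0$, then $S_i\ge\Delta_0\gtrsim1$. If $i>0$, then $1/j<S_{i-1}\lesssim S_i$. This proves the claim.

It follows that $\Delta_t\gtrsim1/j^2\ge1/L^2$, and hence $\Delta_{t+L}/\Delta_t\lesssim L^2$.

\begin{thebibliography}{99}
\bibitem{Bow} R. Bowen. \emph{Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms}. Springer, 1975.
\bibitem{CRG} Z. Cai, M. R\"ubenacke, and W. J. Gross. Stochastic decoding of quantum LDPC codes. arXiv:2612.06457, 2026.
\bibitem{CKZ} F. Caltagirone, F. Krzakala, and L. Zdeborov\'a. On convergence of approximate message passing. arXiv:1401.6384, 2014.
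\bibitem{DG} P. Del Moral and A. Guionnet. On the stability of interacting processes with applications to filtering and genetic algorithms. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 37, 2001.
\bibitem{Gal} R. G. Gallager. Low-density parity-check codes. \emph{IRE Trans. Inform. Theory}, 8, 1962.
\bibitem{GR} V. C. Gaudet and A. C. Rapley. Iterative decoding using stochastic computation. \emph{Electronics Letters}, 39, 2003.
\bibitem{GL} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.
\bibitem{JKLM} V. Jain, F. Koehler, J. Liu, and E. Mossel. Accuracy-memory tradeoffs and phase transitions in belief propagation. arXiv:1905.10031, 2019.
\bibitem{KRI} S. Kudekar, T. Richardson, and A. Iyengar. Analysis of saturated belief propagation decoding of low-density parity-check codes. arXiv:1412.8090, 2014.
\bibitem{LP} F. Leduc-Primeau, S. Hemati, S. Mannor, and W. J. Gross. Relaxed half-stochastic belief propagation. arXiv:1205.2428, 2012.
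\bibitem{NI} N. Noorshams and A. Iyengar. A novel stochastic decoding of LDPC codes with quantitative guarantees. arXiv:1405.6353, 2014.
\bibitem{NW} N. Noorshams and M. J. Wainwright. Stochastic belief propagation: a low-complexity alternative to the sum-product algorithm. \emph{IEEE Trans. Inform. Theory}, 59, 2013.
\bibitem{RU} T. Richardson and R. Urbanke. \emph{Modern Coding Theory}. Cambridge University Press, 2008.
\bibitem{Sav} L. J. Savage. Elicitation of personal probabilities and expectations. \emph{J. Amer. Statist. Assoc.}, 66, 1971.
\bibitem{TGM} S. Sharifi Tehrani, W. J. Gross, and S. Mannor. Stochastic decoding of LDPC codes. \emph{IEEE Commun. Letters}, 10, 2006.
\bibitem{Var} L. R. Varshney. Performance of LDPC codes under faulty iterative decoding. arXiv:0806.1215, 2008.
\end{thebibliography}

\end{document}
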